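# Estimation with Several Structured Sources of Uncertainty: When Is the Regularized Solution Exact?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study worst-case least-squares estimation when the data matrix is perturbed by independent norm-bounded terms $H_i\Delta_iE_i$. We determine all structures for which the secular equations of the S-procedure, with one regularization parameter per source, give the exact estimates for all data. The criterion is that the Hessian of $c\mapsto\lambda_{\max}(\sum_i c_iH_iH_i^T)$ have rank smaller than the multiplicity of this eigenvalue, at every positive $c$ near which the multiplicity is constant. For all other structures, the loss is at most that of inflating the uncertainty levels by $\sqrt{\pi/2}$. We also show that the estimate is unique for all observations at once, provided that the nominal matrix and the $E_i$ have no common null vector and the levels avoid an algebraic hypersurface.

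## 1. Introduction and problem formulation

This paper concerns estimation with bounded data uncertainties (BDU) that come from several independent sources. Sayed and Chandrasekaran [1] solved the case in which each source corrupts its own group of columns. Our aim is to find exactly how far their solution extends when the sources enter the data through arbitrary matrices.

We consider the problem

$$\min_x J(x),\qquad J(x)\triangleq\max_{\substack{\|\Delta_i\|\le\eta_i\\ 1\le i\le K}}\Big\|\Big(A+\sum_{i=1}^K H_i\Delta_iE_i\Big)x-b\Big\|. \tag{1}$$

Here $A$ is $N\times n$, the levels $\eta_i$ are positive, and the $H_i$ and $E_i$ are nonzero matrices of compatible sizes. We call $\{H_i,E_i\}$ the *structure* and $(A,b,\eta)$ the *data*. Vectors carry the Euclidean norm and matrices the spectral norm. All quantities are real until Sec. 6, and inequalities between vectors are entrywise.

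The model of [1] is $H_i=I$ and $E_ix=x_i$, the $i$-th block of $x$, under the assumption

$$\operatorname{rank}(A)=n\quad\text{and}\quad b\notin\mathcal R(A). \tag{2}$$

Theorem 2 of [1] shows that the solution is unique and decides when it is zero. When no block vanishes, it expresses the solution as a regularized least-squares estimate whose $K$ parameters solve $K$ nonlinear (secular) equations.

For a general structure, the corresponding equations are the optimality conditions of the S-procedure relaxation of (1). This relaxation is exact for one source [2, 3]. For several sources it is known to be conservative by at most a factor $\pi/2$ in the levels [4, Sec. 7.1]. Sufficient conditions for the exactness of such relaxations rest on complex data with two constraints [5], repeated blocks [6, 8], diagonal or polyhedral structure [7, 8], or separability [10]. The work closest to ours is that of Wang and Kılınç-Karzan [9]. Under a facial exposedness assumption, they characterize convex hull exactness of a given quadratic program by the existence of a rounding direction at every spurious point of its relaxation.

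We obtain a necessary and sufficient condition that involves only the $H_i$ and needs no side assumption. Define

$$Q_i\triangleq H_iH_i^T,\qquad Q(c)\triangleq\sum_i c_iQ_i,\qquad \lambda(c)\triangleq\lambda_{\max}(Q(c)),$$

and let $m(c)$ be the multiplicity of $\lambda(c)$. Let $\Omega$ be the set of $c>0$ near which $m$ is constant. Since $m$ is upper semicontinuous and integer-valued, $\Omega$ is an open dense cone in the positive orthant. On $\Omega$ the top eigenvalue does not split, so that $\lambda$ and the top eigenprojector are analytic there. The condition is

$$\boxed{\ \operatorname{rank}\nabla^2\lambda(c)<m(c)\quad\text{for all } c\in\Omega.\ } \tag{3}$$

To our knowledge, this criterion is new. In [1] the function $\lambda$ is linear, so the rank is zero. By homogeneity the rank never exceeds $K-1$, so (3) also holds whenever $m\ge K$ throughout. This accounts for one real source, two complex sources, and repeated blocks.

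When (3) fails, we lower the factor $\pi/2$ to a constant, at most $\sqrt{\pi/2}$, that depends on the multiplicity.

We also prove uniqueness without (2), for generic levels. The model of [1] is now known as the group square-root Lasso [11]. Uniqueness results for related problems impose conditions at a given solution [12], or treat polyhedral penalties through conditions on the design matrix [13, 14]. Ours holds for every structure, every $b$, and every $A$ that shares no null vector with all the $E_i$. The results are collected in Theorem 3.

## 2. Zero solutions and uniqueness

We have $\frac12\|w\|^2=\max_u(u^Tw-\frac12\|u\|^2)$, and the vectors $\Delta_i^TH_i^Tu/\eta_i$ fill the ball of radius $\|H_i^Tu\|$. Hence

$$\tfrac12J(x)^2=\max_{u,\ \|z_i\|\le\|H_i^Tu\|}\Big[u^T(Ax-b)+\sum_i\eta_iz_i^TE_ix-\tfrac12\|u\|^2\Big]. \tag{4}$$

Maximizing first over the $z_i$ gives $\frac12J(x)^2=F(Ax-b,\rho(x))$, where $\rho_i(x)\triangleq\eta_i\|E_ix\|$ and

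$$F(r,\rho)\triangleq\max_u\varphi(u),\qquad \varphi(u)\triangleq u^Tr+\sum_i\rho_i\|H_i^Tu\|-\tfrac12\|u\|^2. \tag{5}$$

We shall use the following standard rule [15, Ch. D]. The subdifferential of the maximum of a compact family of affine functions is the convex hull of the slopes of those that attain the maximum. For bounded $x$, the maximization in (4) can be restricted to a compact set. Thus $x$ solves (1) if, and only if,

$$0\in\operatorname{conv}\Big\{A^Tu+\sum_i\eta_iE_i^Tz_i:\ (u,z)\text{ attains the maximum in (4)}\Big\}. \tag{6}$$

A solution always exists. Indeed, $J$ is invariant along the common null space of $A,E_1,\dots,E_K$, and

$$J(x)\ge\|Ax-b\|,\qquad J(x)\ge\eta_i\|H_i\|\,\|E_ix\|\quad\text{for all } i. \tag{7}$$

**Lemma 1** *The vector $\hat x=0$ solves (1) if, and only if, $A^Tb=\sum_i\eta_iE_i^Tz_i$ for some vectors with $\|z_i\|\le\|H_i^Tb\|$.*

**Proof:** At $x=0$, the maximizers in (4) consist of $u=-b$ and any admissible $z$. Now apply (6). ◊

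Next, observe that *if $u$ maximizes $\varphi$ and $\rho_i>0$, then $H_i^Tu\neq0$.* Otherwise, for any $v$ with $H_i^Tv\ne0$ and small $\epsilon>0$, convexity of the norms would give

$$\varphi(u+\epsilon v)+\varphi(u-\epsilon v)-2\varphi(u)\ge2\epsilon\rho_i\|H_i^Tv\|-\epsilon^2\|v\|^2>0.$$

So $\varphi$ is differentiable at every maximizer $u$, and

$$u=r+\sum_{i:\,\rho_i>0}\rho_i\frac{Q_iu}{\|H_i^Tu\|}. \tag{8}$$

Part (b) of the next lemma is a genericity result in the tradition of [17]. Its point is that the exceptional set does not depend on $b$.

**Lemma 2** *(a) If all $H_i=I$ and (2) holds, then (1) has a unique solution for every $\eta>0$.*

*(b) For any structure, assume only that*

$$\ker A\cap\ker E_1\cap\dots\cap\ker E_K=\{0\}. \tag{9}$$

*Then there is a nonzero polynomial $p$, depending only on $A$ and the structure, such that (1) has a unique solution for every $b$ whenever $p(\eta)\ne0$.*

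**Proof:** Let $x$ and $x'$ solve (1) for the same data. By (6), there are finitely many maximizers $(u^j,z^j)$ at $x$ whose slopes average to zero with positive weights $\pi_j$. Let $\ell(\eta,x,b)$ be the corresponding average of the brackets in (4), with the $(u^j,z^j)$ held fixed. For the given data, $\ell$ is constant in $x$ and equals the optimal value of $\frac12J^2$. No bracket exceeds this value at $x'$. Therefore every $(u^j,z^j)$ is also a maximizer at $x'$.

(a) By (8), the nonzero vectors $Ax-b$ and $Ax'-b$ are multiples of $u^1$. Thus $Ax'-b=\beta(Ax-b)$ for some $\beta$, that is, $A(x'-\beta x)=(1-\beta)b$. Then (2) gives $\beta=1$ and $x'=x$.

(b) We use four facts from semialgebraic geometry [16]. Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is $C^1$ on an open dense subset.

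The set of $\eta>0$ for which some $b$ admits two solutions is semialgebraic. Suppose that it has interior points. Then, on some open ball, we can select $b(\eta)$ and solutions $x(\eta)\ne x'(\eta)$ such that these maps and the optimal value $V(\eta)$ of $\frac12J^2$ are $C^1$.

Fix $\eta^0$ in the ball, write $x,x'$ for the two solutions there, and construct $\ell$ as above. The constraints in (4) do not involve the data. Hence $V(\eta)\ge\ell(\eta,x(\eta),b(\eta))$, with equality at $\eta^0$, and both sides have the same gradient at $\eta^0$. Since $\nabla_x\ell=0$ there,

$$\frac{\partial V}{\partial\eta_i}=\sum_j\pi_j(z_i^j)^TE_ix-\sum_j\pi_j(u^j)^T\frac{\partial b}{\partial\eta_i}.$$

The same identity holds with $x'$ in place of $x$. Every maximizer satisfies $(z_i^j)^TE_ix=\|H_i^Tu^j\|\,\|E_ix\|$, and likewise at $x'$. Subtracting, we obtain

$$\Big(\sum_j\pi_j\|H_i^Tu^j\|\Big)\big(\|E_ix\|-\|E_ix'\|\big)=0.$$

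If $H_i^Tu^1=0$, the observation preceding (8) gives $E_ix=E_ix'=0$. Otherwise $\|E_ix\|=\|E_ix'\|$, and equality in the Cauchy–Schwarz inequality shows that both vectors equal $\|E_ix\|\,z_i^1/\|H_i^Tu^1\|$. Thus $E_ix=E_ix'$ for all $i$. Applying (8) to $u^1$ at both points gives $Ax=Ax'$. By (9) we get $x=x'$, a contradiction. ◊

Condition (9) is clearly necessary for uniqueness. Exceptional levels do occur, even under (2). For $K=1$, $A=H_1=\operatorname{col}\{1,0\}$, $b=\operatorname{col}\{1,1\}$ and $E_1=\eta_1=1$, the cost $J(x)^2=(|x-1|+|x|)^2+1$ is minimal on all of $[0,1]$.

## 3. Worst-case residuals

We relax (5) by allowing $u$ to have a mean $y$ and a covariance $Z\succeq0$. Put

$$s_i(y,Z)\triangleq\big(y^TQ_iy+\operatorname{tr}Q_iZ\big)^{1/2},\qquad M(c)\triangleq I-Q(c),$$

and, for $\rho\ge0$,

$$G(r,\rho)\triangleq\max_{y,\,Z\succeq0}\Phi(y,Z),\qquad\Phi(y,Z)\triangleq y^Tr+\sum_i\rho_is_i(y,Z)-\tfrac12\big(\|y\|^2+\operatorname{tr}Z\big).$$

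Note that $\Phi(u,0)=\varphi(u)$. Both $F$ and $G$ are continuous, convex, homogeneous of degree two, and nondecreasing in $\rho$. They satisfy

$$\tfrac12\|r\|^2\le F\le G\le\tfrac12\Big(\|r\|+\sum_i\rho_i\|H_i\|\Big)^2. \tag{10}$$

**Lemma 3** *A pair $(y,Z)$ with $Z\succeq0$ maximizes $\Phi$ if, and only if, there is a $c\ge0$ such that $M=M(c)$ and $s_i=s_i(y,Z)$ satisfy*

$$M\succeq0,\qquad My=r,\qquad MZ=0,\qquad c_is_i=\rho_i\ \text{ for all } i. \tag{11}$$

*One may take $c_i=0$ when $\rho_i=0$. Under (11), $2G=y^TMy+\sum_ic_is_i^2$, and every pair $(y',Z')$, with $Z'\succeq0$ and $s_i'=s_i(y',Z')$, satisfies*

$$2G-2\Phi(y',Z')=(y'-y)^TM(y'-y)+\operatorname{tr}MZ'+\sum_ic_i(s_i'-s_i)^2. \tag{12}$$

**Proof:** At a maximizer, $s_i>0$ whenever $\rho_i>0$. Otherwise, adding $\epsilon I$ to $Z$ would gain a term of order $\sqrt\epsilon$ and lose only $N\epsilon/2$. Set $c_i=\rho_i/s_i$ for these indices and $c_i=0$ for the rest. The gradients of $\Phi$ in $y$ and $Z$ are $r-My$ and $-M/2$, so the first-order conditions are (11).

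Conversely, assume (11). Substitute $r=My$, $\rho_i=c_is_i$ and

$$\|y'\|^2+\operatorname{tr}Z'=y'^TMy'+\operatorname{tr}MZ'+\sum_ic_is_i'^2 \tag{13}$$

into $2\Phi(y',Z')$. The result is $y^TMy+\sum_ic_is_i^2$ minus the right side of (12). That side is nonnegative and vanishes at $(y,Z)$. ◊

The function $G$ is the usual S-procedure bound:

$$2G(r,\rho)=\min_{\tau,\,c}\left\{\tau:\ \begin{bmatrix}\tau&r^T&\rho^T\\ r&M(c)&0\\ \rho&0&\operatorname{diag}(c)\end{bmatrix}\succeq0\right\}. \tag{14}$$

To see this, test a feasible matrix on $\operatorname{col}\{1,-y,-s\}$ and use (13), which gives $\tau\ge2\Phi(y,Z)$. For the $c$ of Lemma 3 and $\tau=2G$, the quadratic form at $\operatorname{col}\{\sigma,v,w\}$ equals $(v+\sigma y)^TM(v+\sigma y)+\sum_ic_i(w_i+\sigma s_i)^2\ge0$.

We now decide when $F=G$. Let $T(c)$ be the top eigenspace of $Q(c)$, and $P(c)$ the orthogonal projector onto it. The next lemma explains where the Hessian enters. Its last step is a classical maximal-rank argument for spaces of matrices (cf. [18, 19]).

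**Lemma 4** *Let $c\in\Omega$, $a=\nabla\lambda(c)$, $D_i=Q_i-a_iI$, $T=T(c)$ and $P=P(c)$. Then $PD_iP=0$. For $u\in\mathbb R^N$, define*

$$B_u:T\to\mathbb R^K,\qquad B_ut=\operatorname{col}\{u^TD_1t,\dots,u^TD_Kt\}.$$

*Some $B_u$ is injective if, and only if, $\operatorname{rank}\nabla^2\lambda(c)\ge m(c)$.*

**Proof:** Fix $d\in\mathbb R^K$ and put $D(d)=\sum_id_iD_i$. Along the line $c+\tau d$, the matrix $S=\lambda I-Q$ satisfies $SP=0$. At $\tau=0$ we have $S'=-D(d)$ and $S''=(d^T\nabla^2\lambda\,d)I$. Differentiating once and twice gives

$$SP'=D(d)P,\qquad (d^T\nabla^2\lambda\,d)P-2D(d)P'+SP''=0.$$

The first identity yields $PD(d)P=0$ and $(I-P)P'=S^\dagger D(d)P$. Multiplying the second on the left by $P$ then gives

$$(d^T\nabla^2\lambda\,d)\,P=2\,PD(d)S^\dagger D(d)P.$$

Now $D(d)$ maps $T$ into $T^\perp$, where $S^\dagger$ is positive definite. Also $\nabla^2\lambda\succeq0$. Hence, for *every* nonzero $t\in T$,

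$$D(d)t=0\iff d\in\ker\nabla^2\lambda(c). \tag{15}$$

Since $d^TB_ut=u^TD(d)t$, the range of each $B_u$ lies in $\mathcal V\triangleq\mathcal R(\nabla^2\lambda(c))$. So no $B_u$ is injective when $\dim\mathcal V<m(c)$.

Now let $\dim\mathcal V\ge m(c)$, and choose $u$ so that the rank $k$ of $B_u$ is maximal. Suppose that $B_ut=0$ with $t\ne0$. Then $k<\dim\mathcal V$, so some nonzero $d\in\mathcal V$ is orthogonal to $\mathcal R(B_u)$. By (15), $v=D(d)t\ne0$. Since $d^TB_vt=\|v\|^2>0$, we have $B_vt\notin\mathcal R(B_u)$.

Let $B_ut_1,\dots,B_ut_k$ be a basis of $\mathcal R(B_u)$. For small $\epsilon\ne0$, the vectors

$$B_{u+\epsilon v}t_1,\ \dots,\ B_{u+\epsilon v}t_k,\qquad \epsilon^{-1}B_{u+\epsilon v}t=B_vt$$

are linearly independent. This contradicts the maximality of $k$. ◊

The multiplier of Lemma 3 need not lie in $\Omega$. For any $c>0$, call $(a,P)$ a *limit pair* at $c$ if it is the limit of $(\nabla\lambda(c^k),P(c^k))$ along a sequence $c^k\to c$ in $\Omega$. Then $P$ is a nonzero orthogonal projector, and Lemma 4 gives

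$$\mathcal R(P)\subset T(c),\qquad PQ_iP=a_iP. \tag{16}$$

**Lemma 5** *Let $c>0$, and let $Z\succeq0$ have its range in $T(c)$. There are finitely many limit pairs $(a^j,P_j)$ at $c$, and numbers $\zeta_j\ge0$, such that $\operatorname{tr}Z=\sum_j\zeta_j$ and $\operatorname{tr}Q_iZ=\sum_j\zeta_ja_i^j$ for all $i$.*

**Proof:** We may assume $\operatorname{tr}Z=1$. Put $g_i=\operatorname{tr}Q_iZ$. Then $\lambda(c')\ge g^Tc'$ for all $c'$, with equality at $c$. So $g$ is a subgradient of the convex function $\lambda$ at $c$.

The vectors $a$ that occur in limit pairs form a nonempty compact set. If $g$ were outside its convex hull, some $d$ would satisfy $d^Tg>d^Ta$ for all of them. By density, choose $c^k=c+\tau_kd^k\in\Omega$ with $\tau_k\downarrow0$ and $d^k\to d$. Monotonicity of subgradients gives $(\nabla\lambda(c^k)-g)^Td^k\ge0$. A subsequence then produces a limit pair with $d^Ta\ge d^Tg$, a contradiction. ◊

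The first half of the next proof moves along null vectors of $M$, as in the rounding arguments of [8, 9].

**Theorem 1** *We have $F(r,\rho)=G(r,\rho)$ for all $r$ and all $\rho\ge0$ if, and only if, (3) holds.*

**Proof:** Assume (3). By continuity we may take $\rho>0$. Let $(y,Z,c)$ be as in Lemma 3, so that $c>0$. If $Z=0$, then $G=\varphi(y)\le F$. Otherwise $\lambda(c)=1$ and $\mathcal R(Z)\subset T(c)=\ker M$, and Lemma 5 applies.

Let $(a,P)$ be a limit pair at $c$, and let $u$ be any vector. By Lemma 4, at each point of the defining sequence the map $B_u$ has a unit null vector. A limit point of these is a unit vector $t\in\mathcal R(P)$ with $u^TQ_it=a_iu^Tt$ for all $i$. Together with (16), this gives

$$\|H_i^T(u+\sigma t)\|^2=\|H_i^Tu\|^2+a_i\,(2\sigma u^Tt+\sigma^2)\qquad\text{for all } i.$$

The last factor takes every nonnegative value as $\sigma$ varies.

Start at $u=y$ and make one such move for each pair $(a^j,P_j)$ of Lemma 5. At each move, choose $t$ for the current $u$, and choose $\sigma$ so that the factor equals $\zeta_j$. We arrive at a vector $u\in y+\ker M$ with $\|H_i^Tu\|=s_i(y,Z)$ for all $i$. By (12), $\varphi(u)=G$.

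Conversely, suppose that (3) fails at $c\in\Omega$, scaled so that $\lambda(c)=1$. In the notation of Lemma 4, some $B_y$ is injective. Since $PD_iP=0$, we may take $y\perp T$. Define

$$Z=P/m(c),\qquad r=M(c)y,\qquad\rho_i=c_is_i(y,Z).$$

Then (11) holds, and $\operatorname{tr}Q_iZ=a_i$. Suppose that $\varphi(u)=G$ for some $u$. By (12), $t=u-y$ lies in $T$ and $\|H_i^Tu\|=s_i(y,Z)$ for all $i$. Since $y\perp t$, this reads

$$2y^TD_it+a_i\|t\|^2=a_i\qquad\text{for all } i.$$

Multiply by $c_i$ and add. We have $c^Ta=\lambda(c)=1$ and $D(c)t=0$, so $\|t\|=1$. The equations now say that $B_yt=0$, contrary to injectivity. Thus $F(r,\rho)<G(r,\rho)$. ◊

The multiplicity also controls the size of the gap. Let $\chi_m$ denote the length of a standard Gaussian vector in $\mathbb R^m$, and put

$$m_0\triangleq\min_{c>0}m(c),\qquad\theta_m\triangleq\frac{\sqrt m}{\mathbb E\chi_m}=\sqrt{\frac m2}\,\frac{\Gamma(m/2)}{\Gamma((m+1)/2)}.$$

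The numbers $\theta_m$ decrease to $1$, with $\theta_1=\sqrt{\pi/2}$ and $\theta_2=2/\sqrt\pi$. The Gaussian randomization below goes back to Nesterov [20]. The constants $\theta_m$ and the extremal example come from the rank-constrained Grothendieck problem [21]. Lemma 5 lets us use them without assuming any product structure.

**Lemma 6** *For all $r$ and $\rho\ge0$, $G(r,\rho)\le F(r,\theta_{m_0}\rho)$. For each value of $m_0$, no smaller constant is valid for all families $\{H_i\}$ with that value.*

**Proof:** Write $m=m_0$. As before, we may assume $\rho>0$ and $Z\ne0$ in Lemma 3. Using Lemma 5, let $u$ be Gaussian with mean $y$ and covariance $\sum_j\zeta_jP_j/\operatorname{rank}P_j$. Then $\mathbb E\|u\|^2=\|y\|^2+\operatorname{tr}Z$.

Fix $i$, and let $\xi=H_i^Tu$ have mean $\mu$ and covariance $C$. Then $v\triangleq\operatorname{tr}C=\sum_j\zeta_ja_i^j$ and $\|\mu\|^2=s_i^2-v$. By (16), $\|H_i^TP_jH_i\|=a_i^j$. Since $\operatorname{rank}P_j\ge m$, it follows that $\|C\|\le v/m$. For $\tau>0$,

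$$\begin{aligned}-\log\mathbb Ee^{-\tau\|\xi\|^2}&=\tfrac12\log\det(I+2\tau C)+\tau\mu^T(I+2\tau C)^{-1}\mu\\&\ge\frac m2\log\Big(1+\frac{2\tau v}m\Big)+\frac{\tau(s_i^2-v)}{1+2\tau v/m}\ \ge\ \frac m2\log\Big(1+\frac{2\tau s_i^2}m\Big).\end{aligned}$$

Here we used that the logarithm lies above its chords and below its tangents. The last expression is $-\log\mathbb E\exp(-\tau s_i^2\chi_m^2/m)$. The formula $\sqrt w=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\tau w})\tau^{-3/2}d\tau$ therefore gives $\mathbb E\|\xi\|\ge s_i/\theta_m$. Taking expectations in (5), with $\theta_m\rho$ in place of $\rho$, yields $F(r,\theta_m\rho)\ge\Phi(y,Z)=G(r,\rho)$.

For sharpness, take unit vectors $v_i\in\mathbb R^\nu$ and $H_i=v_i\otimes I_m$, so that $m_0=m$. Let $r=0$ and $\rho_i=1/K$. Choosing $y=0$ and $Z=I/(\nu^2m)$ shows that $2G\ge1/\nu$. On the other hand,

$$\sqrt{2F}=\max_U\frac1K\sum_i\|Uv_i\|,$$

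where $U$ ranges over the $m\times\nu$ matrices of unit Frobenius norm.

Let the $v_i$ become equidistributed on the sphere as $K\to\infty$. By equicontinuity, this maximum tends to $\max_U\mathbb E\|Uw\|/\mathbb E\chi_\nu$, with $w$ standard Gaussian. The numerator is a concave symmetric function of the eigenvalues of $UU^T$, so it is at most $1/\theta_m$. The limit is thus at most $\theta_\nu/(\theta_m\sqrt\nu)$. Any valid constant is therefore at least $\theta_m/\theta_\nu$, which tends to $\theta_m$ as $\nu\to\infty$. ◊

## 4. The secular equations and orthogonality

Define the relaxed cost $\bar J(x)\triangleq\sqrt{2G(Ax-b,\rho(x))}\ge J(x)$. Its minimum is attained, for the same reason as that of $J$. By (14), minimizing $\bar J$ is a semidefinite program in $(x,\tau,c,\rho)$, with $r=Ax-b$ and the constraints $\rho_i\ge\eta_i\|E_ix\|$.

We call $x$ a *secular estimate* if there are $c,y,Z$ and $z_i$ such that, for all $i$,

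$$c\ge0,\qquad M(c)\succeq0,\qquad Z\succeq0,\qquad M(c)Z=0, \tag{17}$$

$$M(c)y=Ax-b,\qquad c_iz_i=\eta_iE_ix, \tag{18}$$

$$\|z_i\|\le s_i(y,Z),\quad\text{with equality if } c_i>0, \tag{19}$$

$$A^Ty+\sum_i\eta_iE_i^Tz_i=0. \tag{20}$$

**Lemma 7** *The secular estimates are exactly the minimizers of $\bar J$.*

**Proof:** Put $X=yy^T+Z$. Then $\frac12\bar J(x)^2$ is the maximum of

$$y^T(Ax-b)+\sum_i\eta_iz_i^TE_ix-\tfrac12\operatorname{tr}X \tag{21}$$

over the convex set $\{X\succeq yy^T,\ \|z_i\|^2\le\operatorname{tr}Q_iX\}$. The objective is linear in $(y,X,z)$, so its maximizers form a convex set. By the rule used for (6), $x$ minimizes $\bar J$ if, and only if, some maximizer satisfies (20).

A feasible triple is a maximizer exactly when $(y,Z)$ maximizes $\Phi$ and $\eta_iz_i^TE_ix=\rho_i(x)s_i$ for all $i$. With the multiplier of Lemma 3, these conditions give (17)–(19). Conversely, (18)–(19) give $c_is_i=\rho_i(x)$ and $\eta_iz_i^TE_ix=c_is_i^2=\rho_i(x)s_i$. By (17) and Lemma 3, the triple is then a maximizer. ◊

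**Regular solutions.** Suppose that $c>0$ and $M(c)\succ0$, so that $Z=0$. In terms of $\alpha_i=\eta_i^2/c_i$, the system becomes

$$\Big(A^TWA+\sum_i\alpha_iE_i^TE_i\Big)x=A^TWb,\qquad W=\Big(I-\sum_i\frac{\eta_i^2}{\alpha_i}H_iH_i^T\Big)^{-1}\succ0, \tag{22}$$

$$\alpha_i\|E_ix\|=\eta_i\|H_i^TW(Ax-b)\|,\qquad1\le i\le K. \tag{23}$$

In the model of [1], $W$ is a scalar multiple of $I$. Dividing by this scalar gives equations (12)–(13) of that paper.

**Boundary solutions.** If $c_i=0$, then $E_ix=0$ and the $i$-th secular equation is replaced by the inequality in (19). In the model of [1], assumption (2) forces $M(c)\succ0$ and $y\neq0$. There $c_i=0$ exactly when $x_i=0$, and the inequality is the familiar test $\|A_i^T(Ax-b)\|\le\eta_i\|Ax-b\|$ for the $i$-th block of columns $A_i$ (cf. [11]).

Whenever $Z=0$, on the boundary or not, (20) is an orthogonality condition. Set $\Delta_i=\eta_iH_i^Tyz_i^T/\|H_i^Ty\|^2$, or $\Delta_i=0$ if $H_i^Ty=0$. Then $\delta A=\sum_iH_i\Delta_iE_i$ is admissible, and (18)–(20) give

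$$(A+\delta A)x-b=y,\qquad(A+\delta A)^T\big[(A+\delta A)x-b\big]=0. \tag{24}$$

Hence $J(x')\ge\|y\|$ for every $x'$. Since $\bar J(x)=\|y\|$ by Lemma 3, such an $x$ solves (1) for any structure.

**Singular solutions.** There remains the case $Z\ne0$, in which $M(c)$ is singular. Here condition (3) is decisive, whatever the $E_i$ may be.

**Theorem 2** *Fix a structure $\{H_i,E_i\}$.*

*(a) If (3) holds, then for all data $J=\bar J$, and the secular estimates are exactly the solutions of (1).*

*(b) If (3) fails, there are data for which $\min J<\min\bar J$ and some secular estimate does not solve (1). If also $N>n$, there is a nonempty open set of data for which no secular estimate solves (1).*

**Proof:** Part (a) follows from Theorem 1 and Lemma 7.

For (b), consider $\log(G/F)$ on the set $\rho>0$. It is locally Lipschitz. It is not identically zero, by Theorem 1 and continuity, and it tends to zero as $\|r\|\to\infty$ with $\rho$ fixed, by (10). Its gradient in $r$ therefore cannot vanish almost everywhere. So there is a point with $r\ne0$ and $\rho>0$ at which $F$ and $G$ are differentiable and

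$$\nabla_rF/F\ne\nabla_rG/G. \tag{25}$$

Take $(y,Z,c)$ from Lemma 3 at this point. Then $c>0$ and $y=\nabla_rG$. Also $y\neq0$, because $My=r$. Choose $x$ with all $E_ix\ne0$, and put $\eta_i=\rho_i/\|E_ix\|$ and $z_i=\eta_iE_ix/c_i$.

Let $\mathcal A$ be the affine space of matrices $A$ that satisfy (20). This prescribes $y^TA$ and leaves the component of $A$ orthogonal to $y$ free. For $A\in\mathcal A$, set $b=Ax-r$. Then (17)–(20) hold, so $x$ is a secular estimate. Moreover,

$$b^Ty=-\sum_ic_is_i^2-y^TMy=-2G,$$

and $b$ ranges over the whole hyperplane $b^T\nabla_rG+2G=0$ as $A$ ranges over $\mathcal A$.

By Euler's identity, the derivative of $\frac12J^2$ at $x$ in the direction $x$ is

$$(b+r)^T\nabla_rF+\rho^T\nabla_\rho F=b^T\nabla_rF+2F.$$

If this affine function of $b$ vanished on the hyperplane, it would be a multiple of $b^T\nabla_rG+2G$, contrary to (25). Thus, for almost every $A\in\mathcal A$, the point $x$ does not solve (1), and $\min J<J(x)\le\bar J(x)=\min\bar J$.

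Now let $N>n$, and let $x'$ be any minimizer of $\bar J$. By (20), the value of (21) at our triple does not depend on $x$, so the triple is also a maximizer at $x'$. By the proof of Lemma 7, (18) holds at $x'$ with the same $y$ and $z_i$, and with some multiplier $c'$. Subtracting the two versions of (18) gives $c_i'-c_i=\eta_iz_i^TE_i(x'-x)/\|z_i\|^2$, and then

$$\Big(A+\sum_i\frac{\eta_i}{\|z_i\|^2}Q_iyz_i^TE_i\Big)(x'-x)=0.$$

The sum does not depend on $A$, and the free component of $A$ has $N-1\ge n$ rows. So this matrix has full column rank for almost every $A\in\mathcal A$.

We thus have data for which $x$ is the only secular estimate and does not solve (1). In particular, (9) holds. By (7) and $J(0)=\bar J(0)=\|b\|$, the minimizers of both costs stay in a fixed bounded set for nearby data. Both costs are jointly continuous in $x$ and the data. If they had common minimizers for data arbitrarily close to ours, a limit point would be a common minimizer for ours. The two solution sets are therefore disjoint throughout a neighborhood. ◊

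The open set in (b) contains data that satisfy (2). Hence that assumption cannot replace (3).

## 5. The complete solution

We write $J_\eta$ for the cost in (1) when the levels need to be shown.

**Theorem 3** *Let the $H_i$ and $E_i$ be nonzero, and let $\eta>0$. Problem (1) and the system (17)–(20) both have solutions.*

*The solution of (1) is unique if all $H_i=I$ and (2) holds. For any structure, under (9) alone, it is unique for every $b$ whenever $\eta$ lies outside the zero set of a nonzero polynomial that does not depend on $b$. Moreover:*

I. *Zero is a solution if, and only if, $A^Tb=\sum_i\eta_iE_i^Tz_i$ for some vectors with $\|z_i\|\le\|H_i^Tb\|$.*

II. *The solutions of (1) coincide with the secular estimates for all data if, and only if, the rank condition (3) holds. In that case (1) is equivalent to a semidefinite program.*

&emsp;II.1 *Secular estimates with $c>0$ and $M(c)\succ0$ are exactly the regularized estimates (22)–(23) with all $\alpha_i>0$.*

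&emsp;II.2 *Every secular estimate with $M(c)\succ0$, including those with some $c_i=0$, satisfies the orthogonality condition (24) and solves (1), whether or not (3) holds.*

III. *If (3) fails and $N>n$, then on a nonempty open set of data no secular estimate solves (1). Nevertheless, for every structure and all data, each secular estimate $\hat x$ satisfies*

$$J_\eta(\hat x)\le\min_xJ_{\theta\eta}(x),\qquad\theta=\theta_{m_0}\le\sqrt{\pi/2}.$$

**Proof:** Existence follows from (7) and Lemma 7. Uniqueness is Lemma 2, and part I is Lemma 1. Part II and the first assertion of III were proved in Sec. 4. Finally, Lemmas 6 and 7 give $J_\eta(\hat x)\le\bar J(\hat x)\le\bar J(x)\le J_{\theta\eta}(x)$ for every $x$. ◊

For $H_i=I$ and $E_ix=x_i$, part I reads $\|A_i^Tb\|\le\eta_i\|b\|$ for all $i$, and (3) holds. Under (2), we recover Theorem 2 of [1].

## 6. Two applications

The first application is to errors on overlapping submatrices. In image restoration, for example, each source may affect one region of the observed image and one region of the unknown image. Then $H_i$ and $E_i$ select arbitrary sets of rows and columns, and the $Q_i$ are diagonal. The first half of the next result covers every such pattern, and is an instance of hidden convexity in the sense of [7]. The second half is its converse for families without a built-in multiplicity.

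**Corollary 1** *Condition (3) holds if $\lambda$ is a maximum of finitely many linear functions on the positive orthant, and in particular if the $Q_i$ commute. If some $Q(c)$ has $N$ distinct eigenvalues, then (3) holds only when $\lambda$ has this form.*

**Proof:** A finite maximum of linear functions is locally linear on a dense set, so its Hessian vanishes on $\Omega$.

For the converse, the discriminant of $Q(c)$ is a nonzero polynomial, so $m(c)=1$ on an open dense set. On this set (3) gives $\nabla^2\lambda=0$. By (15), the top eigenvector then satisfies $Q_it=a_it$ for all $i$. There are at most $N$ such joint eigenvalues $a$. Each satisfies $a^Tc\le\lambda(c)$ everywhere, and their maximum equals $\lambda$ on a dense set, hence on the whole orthant. ◊

The same argument shows that (3) fails as soon as some $c>0$ gives a simple top eigenvalue whose eigenvector is not common to all the $Q_i$. This happens already for two real rank-one sources whose directions are neither parallel nor orthogonal.

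The second application is to antenna arrays, where all quantities are complex. The vector $\Delta_iE_ix$ fills the same ball whether $\Delta_i$ is complex-linear or only real-linear. Separating real and imaginary parts therefore turns the complex problem into an instance of (1), in which every eigenvalue of $Q(c)$ has even multiplicity.

**Corollary 2** *Let the data be complex, and let the matrices $H_iH_i^*$ be block diagonal with respect to a partition of the antennas into subarrays. Suppose that, on each subarray, at most two of the $K$ diagonal blocks fail to be multiples of the identity. Then (3) holds for the real form of the problem, for any $K$.*

**Proof:** We have $\lambda=\max_j\lambda_j$, where $\lambda_j$ is the top eigenvalue on the $j$-th subarray. Each $\lambda_j$ is a linear function plus a function of at most two of the $c_i$ that is homogeneous of degree one. The finitely many closed sets $\{\lambda=\lambda_j\}$ cover $\Omega$, so the union of their interiors is dense in $\Omega$. There $\nabla^2\lambda$ has rank at most one. By continuity this holds throughout $\Omega$, while $m(c)\ge2$. ◊

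Thus the array model of [1], with any number of users, can be supplemented by two directional sources of error on every subarray. These sources need not commute, and they may be shared between subarrays. The secular equations remain exact.
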